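\documentclass[twocolumn,prl,tightenlines]{revtex4-1}
\usepackage{amsmath,amssymb,bm}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\veta}{\bm{\eta}}
\newcommand{\vom}{\bm{\omega}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\hini}{h_{\rm ini}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{An Elementary Proof of the Absence of Overfitting in the Linear Frequency Principle Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The linear frequency principle (LFP) model explains the absence of overfitting in neural networks (NNs) by a generalization bound that depends on the frequency content of the target. We prove this bound using only the Cauchy--Schwarz inequality, the variance of a sample mean and Markov's inequality. The error of the trained model vanishes on every block of the training data, so one representative block is enough to control it. No Rademacher complexity or concentration inequality is needed. We also treat the singular power-law rates of two-layer ReLU NNs, where the bound needs extra conditions, and derive these rates by a short calculation.
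\end{abstract}

\maketitle

Neural networks (NNs) with far more parameters than training samples can fit their data exactly and still predict well \cite{zhang2017}. One explanation starts from the frequency principle, the observation that training captures slowly varying components of a target before oscillatory ones \cite{xu2020,rahaman2019}. Zhang, Luo, Ma and Xu \cite{source} turned this observation into the linear frequency principle (LFP) model. Their main result is that the model converges to the interpolant of least frequency-weighted energy, and that the test error of this interpolant after $n$ samples is at most a multiple of the energy of the target divided by $\sqrt n$.

The companion papers \cite{explicit,exact} prove their error estimate on a torus through Rademacher complexity, a route that rests on symmetrization, a contraction inequality and the bounded-differences inequality \cite{bm2002}. The shortest route we know comes from linear regression. It bounds the error of an interpolant by the deviation of the sample covariance from its mean \cite{bllt2020}, and then applies McDiarmid's inequality or a Hilbert-space Hoeffding inequality to that deviation \cite{zb2005,rbd2010}. An operator Bernstein inequality gives the faster rate $\log n/n$ \cite{rcr2013}, and recent spectral arguments handle adaptively chosen points \cite{epperly2026,fang2026}. There is also an elementary telescoping argument \cite{lr2023,rr2026}, but it controls the expected error at the best sample size up to $n$, and not the error at size $n$ with high probability.

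In this letter, we remove the concentration inequality from the covariance route. We never show that the whole sample is representative with high probability. We show only that a small block of it is representative with probability $2/3$. An interpolant fits all blocks at once, so it can fail only if all blocks fail. Amplifying confidence by independent repetition is classical, for example for $\varepsilon$-nets \cite{hw1987} and in learning theory \cite{hklw1991}. Our point is that it applies here without any validation step or median, and leaves nothing to compute but a variance. After the proof, we turn to singular rates and to their origin in a two-layer NN.

\textit{LFP model.} Let $\vx_1,\dots,\vx_n$ be independent samples from a distribution $\mu$ on $\mathbb R^d$, and let $\rho=n^{-1}\sum_i\delta_{\vx_i}$. Write $f^*$ for the target, $h$ for the model output, $u=h-f^*$ for the error, and $R(u)=\Exp_{\vx\sim\mu}|u(\vx)|^2$ for the test error. With $\hat u(\vxi)=\int u(\vx)e^{-\I\vxi\cdot\vx}\D\vx$, the model of Ref.~\cite{source} is
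\begin{equation}\label{lfp}
\partial_t\hat u(\vxi,t)=-\gamma(\vxi)\,\widehat{u\rho}(\vxi,t),\qquad h(\cdot,0)=\hini,
\end{equation}
and its FP-energy is $E_\gamma(u)=\int\gamma^{-1}|\hat u|^2\D\vxi$. For now the rate $\gamma$ is any positive, even, integrable function.

Introduce amplitudes $g=\hat u/\sqrt\gamma$ and modes $\phi_{\vxi}(\vx)=(2\pi)^{-d}\sqrt{\gamma(\vxi)}\,e^{\I\vxi\cdot\vx}$. Then $E_\gamma(u)=\norm g^2$, the squared $L^2$ norm, and Fourier inversion gives
\begin{equation}\label{modes}
u(\vx)=\int g(\vxi)\phi_{\vxi}(\vx)\D\vxi,\qquad \int|\phi_{\vxi}(\vx)|^2\D\vxi\le C,
\end{equation}
with $C=C_\gamma:=(2\pi)^{-2d}\int\gamma\D\vxi$. By Cauchy--Schwarz, $|u(\vx)|^2\le C\norm g^2$. On the torus, everything below holds with sums over $\vxi\in\mathbb Z^d$ in place of integrals.

\textit{Proof of the non-overfitting bound.} The result is the following. \emph{Suppose $E_\gamma(f^*-\hini)<\infty$. As $t\to\infty$, $h$ converges uniformly to the unique solution $h_\infty$ of}
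\begin{equation}\label{opt}
\min_h E_\gamma(h-\hini)\quad\text{s.t.}\quad h(\vx_i)=f^*(\vx_i),\ i\le n.
\end{equation}
\emph{For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,}
\begin{equation}\label{main}
R(h_\infty-f^*)\le\frac{E_\gamma(f^*-\hini)}{\sqrt n}\,C_\gamma\cdot2\sqrt{\log(e/\delta)}.
\end{equation}
Taking $\hini=0$ gives the bound of Ref.~\cite{source}, which has the larger factor $2+4\sqrt{2\log(4/\delta)}$ in place of $2\sqrt{\log(e/\delta)}$.

The first assertion is the standard projection property of linear gradient flow (compare Ref.~\cite{exact}). Let $Tg=(u(\vx_i))_{i\le n}$. Dividing Eq.~(\ref{lfp}) by $\sqrt\gamma$ gives
\[
\dot g=-(2\pi)^dn^{-1}\,T^*Tg .
\]
The operator $T^*T$ is zero on $\ker T$ and positive definite on the finite-dimensional space $(\ker T)^\perp$. Hence $g(t)$ converges to the orthogonal projection of $g(0)$ onto $\ker T$, and $h$ converges uniformly by Eq.~(\ref{modes}). This projection is the unique minimizer of $\norm{g-g(0)}^2=E_\gamma(h-\hini)$ subject to $Tg=0$, which is problem (\ref{opt}) \cite{note}. A projection does not increase the norm, so
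\begin{equation}\label{energy}
E_\gamma(h_\infty-f^*)\le E_\gamma(f^*-\hini).
\end{equation}

Put $\varepsilon=2\sqrt{\log(e/\delta)/n}$. In view of Eq.~(\ref{energy}), the bound (\ref{main}) follows from the next statement, applied to $u=h_\infty-f^*$. \emph{With probability at least $1-\delta$, every $u$ of the form (\ref{modes}) that vanishes at $\vx_1,\dots,\vx_n$ satisfies}
\begin{equation}\label{key}
R(u)\le C\varepsilon\norm g^2.
\end{equation}
For $\varepsilon\ge1$ this is the pointwise bound after Eq.~(\ref{modes}). For $\varepsilon<1$ there are three steps.

(i) \textit{One block controls the error.} For a set $J$ of $b$ sample indices, define
\[
D_J(\vxi,\veta)=\Exp_{\vx}\big[\phi_{\vxi}(\vx)\overline{\phi_{\veta}(\vx)}\big]-\frac1b\sum_{i\in J}\phi_{\vxi}(\vx_i)\overline{\phi_{\veta}(\vx_i)},
\]
and let $\norm{D_J}$ be its $L^2$ norm in $(\vxi,\veta)$. If $u$ vanishes on the block, then $R(u)=R(u)-b^{-1}\sum_{i\in J}|u(\vx_i)|^2$. Inserting Eq.~(\ref{modes}) and using Cauchy--Schwarz,
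\[
R(u)=\iint g(\vxi)\overline{g(\veta)}\,D_J\D\vxi\D\veta\le\norm g^2\norm{D_J}.
\]
Call the block \emph{good} if $\norm{D_J}\le C\varepsilon$. Thus one good block implies (\ref{key}) for all the functions $u$ in question.

(ii) \textit{A block is usually good.} At each $(\vxi,\veta)$, $D_J$ is the error of a mean of $b$ independent terms. Bounding their variance by their second moment,
\[
\Exp\norm{D_J}^2\le\frac1b\,\Exp_{\vx}\iint|\phi_{\vxi}(\vx)|^2|\phi_{\veta}(\vx)|^2\D\vxi\D\veta\le\frac{C^2}{b}.
\]
Take $b=\lfloor4/\varepsilon^2\rfloor\ge3/\varepsilon^2$. By Markov's inequality, the block is bad with probability at most $1/(b\varepsilon^2)\le1/3$.

(iii) \textit{Some block is good.} The sample contains
\[
\lfloor n/b\rfloor>n\varepsilon^2/4-1=\log(1/\delta)
\]
disjoint blocks of size $b$. They are independent, so all are bad with probability at most $3^{-\log(1/\delta)}\le\delta$. This proves (\ref{key}) and completes the proof of (\ref{main}).

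Steps (i)--(iii) use nothing about plane waves. They hold for any jointly measurable modes, indexed by a $\sigma$-finite measure space, that satisfy Eq.~(\ref{modes}) on the support of $\mu$. We use this freedom next.

\textit{Rates singular at zero frequency.} The examples in Ref.~\cite{source} are the power laws
\begin{equation}\label{power}
\gamma(\vxi)=A\norm{\vxi}^{-d-3}+B\norm{\vxi}^{-d-1},
\end{equation}
with $A,B\ge0$ not both zero. These are not integrable at the origin. Put $s=1$ if $A=0$ and $s=2$ otherwise, and assume that the support $\Omega$ of $\mu$ is bounded. As in spline theory \cite{duchon1977}, the functions of finite energy are
\[
u=p+v,\qquad v(\vx)=\int g(\vxi)\phi_{\vxi}(\vx)\D\vxi,\qquad g\in L^2,
\]
where $p$ is a polynomial of degree less than $s$. The plane wave in $\phi_{\vxi}$ is now replaced by $e^{\I\vxi\cdot\vx}-1$ if $s=1$, and by $e^{\I\vxi\cdot\vx}-1-\I\vxi\cdot\vx\,\mathbf 1_{\norm{\vxi}\le1}$ if $s=2$. Away from the origin we still have $g=\hat u/\sqrt\gamma$, so $E_\gamma(u)=\norm g^2$. The modified waves are $O(\min\{1,\norm{\vxi}^s\})$ uniformly on $\Omega$. Hence $\int|\phi_{\vxi}(\vx)|^2\D\vxi\le C_0$ on $\Omega$ for some $C_0>0$ depending only on $\gamma$ and $\Omega$.

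Equation (\ref{lfp}) reads $\dot g=-\sqrt\gamma\,\widehat{u\rho}$. The right side lies in $L^2$ exactly when the vector $(u(\vx_i))_i$ is orthogonal to the sampled values of all polynomials of degree less than $s$. So $p$, which has infinite rate, must adjust instantly. Let $\Pi$ be the orthogonal projection onto such vectors, and let $Tg=(v(\vx_i))_i$. Then $(u(\vx_i))_i=\Pi Tg$ and $\dot g=-(2\pi)^dn^{-1}T^*\Pi Tg$. The kernel of $\Pi T$ consists of the amplitudes of the functions that vanish on the data. The projection argument, with $\Pi T$ in place of $T$, therefore shows that $g(t)$ tends to the amplitude shared by all minimizers of (\ref{opt}), and that each minimizer $h_\infty$ obeys Eq.~(\ref{energy}). It remains to apply (\ref{key}) to $u=h_\infty-f^*$, with the polynomials adjoined as extra modes.

For $s=1$, adjoin the constant mode $\sqrt{C_0}$, so that $C=2C_0$. Since $u(\vx_1)=0$, we have $|p|^2=|v(\vx_1)|^2\le C_0\norm g^2$, and the total squared amplitude is at most $2\norm g^2$. Thus (\ref{main}) holds for all $n$ and $\delta$, with $C_\gamma=4C_0$. The same argument covers a torus whose zero mode carries no energy.

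For $s=2$, adjoin an $L^2(\mu)$-orthonormal basis $(p_l)$ of the affine functions on $\Omega$, so that $C=C_0+\sup_\Omega\sum_lp_l^2$. The squared amplitude of $p$ is $R(p)\le2R(u)+2C_0\norm g^2$, and (\ref{key}) gives
\[
R(u)\le C\varepsilon\big[(1+2C_0)\norm g^2+2R(u)\big].
\]
If $n\ge64C^2\log(e/\delta)$, then $C\varepsilon\le1/4$ and the last term can be moved to the left. Thus (\ref{main}) holds with $C_\gamma=2C(1+2C_0)$.

Conditions of this kind are not stated in Ref.~\cite{source}, but they cannot be dropped. For $s=1$, dilating the data and the target by a factor $L$ leaves the error unchanged and divides the energy by $L$, so the constant must depend on $\Omega$. For $s=2$, take $d=1$ and $\mu=(1-\alpha)\delta_0+\alpha\delta_1$ with $0<\alpha<1$. The targets $0$ and $x$ both have zero energy, so the bound demands zero error for both. With probability $(1-\alpha)^n$ they produce the same data, so the bound fails for one of them if $\delta<(1-\alpha)^n$. A lower bound on $n$ depending on $\mu$ and $\delta$ is therefore necessary.

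\textit{Rate of a two-layer NN.} The rate (\ref{power}) is obtained in Refs.~\cite{source,exact} from the infinite-width linearization of a NN \cite{jacot2018}. We take this linearization as given, as they do, and compute the rate with the Radon transform, a familiar tool for ReLU networks \cite{ongie2020}. This part is not needed for the proof of (\ref{main}).

A neuron is $a\sigma(\vw\cdot\vx+rc)$, where $\sigma(z)=\max(z,0)$ and $r=\norm{\vw}$. Put $\vom=\vw/r$ and $z_{\vx}=\vom\cdot\vx+c$. The derivatives of the neuron in $a$, $c$ and $\vw$ are
\[
r\sigma(z_{\vx}),\qquad ar\sigma'(z_{\vx}),\qquad a\sigma(z_{\vx})\vom+a\sigma'(z_{\vx})\vx^\perp,
\]
where $\vx^\perp$ is the part of $\vx$ orthogonal to $\vom$. The last term rotates $\vw$. It vanishes for $d=1$, and we omit it as Ref.~\cite{source} does. Suppose that $(a,r)$, $\vom$ and $c$ are independent at initialization, with $\vom$ uniform on the unit sphere and with $A=\Exp(a^2+r^2)$ and $B=\Exp(a^2r^2)$ finite. The linearized dynamics is $\partial_tu=-n^{-1}\sum_iu(\vx_i)K(\cdot,\vx_i)$, with
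\[
K(\vx,\vy)=\Exp\big[A\sigma(z_{\vx})\sigma(z_{\vy})+B\sigma'(z_{\vx})\sigma'(z_{\vy})\big].
\]
Let $c$ have density $q(c/L)/L$, where $q$ is bounded, has a finite second moment, and is continuous and positive at $0$. \emph{For every $\psi$ with $\hat\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$,}
\begin{multline}\label{ntk}
\lim_{L\to\infty}L\int K(\vx,\vy)\psi(\vx)\D\vx\\
=\frac{q(0)}{\pi|S^{d-1}|}\int\gamma(\vxi)\hat\psi(\vxi)e^{\I\vxi\cdot\vy}\D\vxi,
\end{multline}
\emph{with $\gamma$ given by Eq.~(\ref{power}).} In other words, away from the origin the Fourier transform of $LK(\cdot,\vy)$ tends to a constant times $\gamma(\vxi)e^{-\I\vxi\cdot\vy}$. After a rescaling of time, the right side of the dynamics thus becomes that of Eq.~(\ref{lfp}).

To prove (\ref{ntk}), let
\[
F(c)=\frac1{2\pi}\int_{\mathbb R}k^{-4}\hat\psi(k\vom)e^{-\I kc}\D k,
\]
which is a Schwartz function uniformly in $\vom$. By Fourier inversion in one variable, $F^{(4)}(c)$ is the integral of $\psi$ over the hyperplane $z_{\vx}=0$. Integrating by parts gives $\int\psi\,\sigma(z_{\vx})\D\vx=F''(c)$ and $\int\psi\,\sigma'(z_{\vx})\D\vx=F'''(c)$. By dominated convergence, the left side of (\ref{ntk}) is $q(0)$ times the average over $\vom$ of
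\begin{align*}
&\int_{\mathbb R}\big[AF''(c)\sigma(z_{\vy})+BF'''(c)\sigma'(z_{\vy})\big]\D c\\
&\quad=AF(-\vom\cdot\vy)-BF''(-\vom\cdot\vy)\\
&\quad=\frac1{2\pi}\int_{\mathbb R}\big(Ak^{-4}+Bk^{-2}\big)\hat\psi(k\vom)e^{\I k\vom\cdot\vy}\D k.
\end{align*}
In the variable $\vxi=k\vom$, this average has the measure $2|S^{d-1}|^{-1}\norm{\vxi}^{1-d}\D\vxi$, which yields (\ref{ntk}).

\textit{Discussion.} The proof of (\ref{main}) rests on two facts: training projects the initial error onto the functions that vanish on the data, and such functions vanish on every block. The frequency principle enters only through the size of $E_\gamma(f^*-\hini)$, which is small for targets dominated by low frequencies. The argument also applies to a linearized NN directly, rotation term included. One takes the components of the parameter gradient as modes, and $C$ is then the supremum on $\Omega$ of the diagonal of the tangent kernel. Noiseless data are essential, since step (i) needs the error to vanish on each block. Finally, a single variance computation yields only the rate $1/\sqrt n$ claimed in Ref.~\cite{source}. It would be interesting to reach the rate $\log n/n$ of Ref.~\cite{rcr2013} by equally modest means.

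\begin{thebibliography}{99}
\bibitem{note} Convergence to the solution of (\ref{opt}) also holds for targets of infinite energy. The evolution of $h$ and problem (\ref{opt}) involve $f^*$ only through its values on the data, so $f^*$ may be replaced by any interpolant $f$ with $E_\gamma(f-\hini)<\infty$. Such an $f$ exists because the functions $\vxi\mapsto\phi_{\vxi}(\vx_i)$ at distinct points $\vx_i$ are linearly independent.
\end{thebibliography}

\end{document}
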